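# FINITE TERMINATION OF THE POLYAK–O'LEARY ALGORITHM BY A LEAST FACE ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof that Polyak's conjugate gradient algorithm minimizes a strictly convex quadratic over a box in finitely many steps of exact arithmetic. The proof also covers O'Leary's scaled algorithm with any symmetric positive definite scalings, and it needs no nondegeneracy assumption. One extremal choice replaces the separate finiteness arguments for the inner and outer iterations. We also examine O'Leary's theorem on convergence bounds for subproblems. One identity proves it for the first of her three scaling methods. For the other two it is false, and we give a counterexample and a sharp replacement.

## 0. Introduction

We consider the problem

$$\min f(x)=\tfrac12x^TAx-x^Tb,\qquad c\le x\le d, \tag{1}$$

where $A$ is symmetric positive definite of order $n$, the feasible set is nonempty, and bounds may be infinite. Polyak [6] proposed solving (1) by conjugate gradients on a changing set of variables. O'Leary [5], motivated by free boundary problems, added scaling. Her main result, Theorem 1 of [5] together with its extension to the scaled algorithm, is that the iteration is finite. Her Theorem 2 compares convergence bounds for subproblems with the bound for the full matrix.

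Section 1 states the algorithms and proves finite termination, using no prior theory of conjugate gradients. The idea is to look at a face of least dimension among those visited infinitely often: the iteration eventually cannot leave it. Section 2 determines when the comparison of convergence bounds is valid. Section 3 reviews earlier proofs and gives the counterexample, and Section 4 collects the conclusions.

Throughout, $(u,v)=u^Tv$, and positive definite matrices are symmetric. The set $I$ indexes the variables held fixed, and $J$ is its complement. Capital subscripts select subvectors and submatrices. A vector with no components counts as zero.

## 1. The Algorithms and Their Termination

For feasible $x$, put $y=Ax-b$ and

$$B(x)=\{i: x_i=c_i\text{ or }x_i=d_i\},$$

$$K(x)=\{i:x_i=c_i,\ y_i>0\}\cup\{i:x_i=d_i,\ y_i<0\}.$$

If $y$ vanishes outside $K(x)$, then $(y,x'-x)\ge0$ for all feasible $x'$, so $x$ solves (1) by convexity. In what follows, $r$ always means $-y_J$ for the current $x$ and $J$.

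**Initialization**

Choose a feasible $x$.

**Outer Iteration**

Set $I=K(x)$. If $r=0$, halt. Otherwise let $W$ be the identity, set $p=r$, and go to (a).

**Inner Iteration**

(a) Replace $x_J$ by $x_J+ap$, where $a=\min(a_{cg},a_{max})$. Here $a_{cg}=(r,p)/(p,A_{JJ}p)$, and $a_{max}\le\infty$ is the longest feasible step.

(b) Set $I=B(x)$. If $r=0$, go to the outer iteration.

(c) If (b) changed $I$, *restart*: choose a positive definite $W$ and set $p=Wr$. Otherwise replace $p$ by

$$Wr+\beta p,\qquad \beta=-\frac{(Wr,A_{JJ}p)}{(p,A_{JJ}p)}. \tag{2}$$

Go to (a).

We allow one further option. If the step just made was the first since an outer iteration or a change of $I$, then (c) may restart even though $I$ is unchanged. We also count the assignment $p=r$ in the outer iteration as a restart.

Polyak's algorithm keeps $W$ equal to the identity and never uses the option. O'Leary's algorithm uses it to pass from a preliminary steepest descent step to $W=\bar M^{-1}$, where $\bar M$ is the scaling matrix for $A_{JJ}$.

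The step formula in [5] reads $0/0$ if a subproblem begins with zero residual. As is natural, we regard such a subproblem as solved. The halting test in [5], which asks whether $K(x)$ equals the previous $I$, then stops at the same point as ours. Indeed, $y$ vanishes outside the previous $I$ on entry to the outer iteration, so that test implies ours. Conversely, when ours succeeds, that test succeeds at most one pass later, with no step taken.

**Theorem 1.** *In exact arithmetic, for every feasible starting point and every choice of the positive definite matrices $W$ and the optional restarts, the algorithm halts after finitely many steps at the solution of (1).*

**Proof:** A halting point is optimal by the criterion above. Suppose that the algorithm never halts.

*Every step lowers $f$.* A step shorter than $a_{cg}$ brings a variable of $J$ to a bound and so changes $I$. Hence (2) is used only after a step $a_{cg}$, which makes $r$ orthogonal to the old $p$. Thus every step begins with $(r,p)=(r,Wr)>0$. Also $a_{max}>0$. After an outer iteration this holds because $K(x)$ contains every coordinate in which $-y$ points out of the box. At all other times it holds because $I=B(x)$. Therefore $0<a\le a_{cg}$, and $f$ strictly decreases.

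*The iterates are trapped in one face.* Classify feasible points by the bounds they attain, and call the finitely many classes *faces*. Among the faces containing infinitely many iterates, choose one, $F$, of least dimension. From some time on, no iterate lies in a face of lower dimension.

Take any later iterate $x\in F$. After (b), $-r$ is the gradient of $f$ along $F$. It is nonzero, since otherwise $x$ would minimize $f$ on $F$, whereas later iterates in $F$ have smaller values. The next step is therefore taken with $I=B(x)$. It ends in $F$ or in a face of lower dimension, and so it ends in $F$. Thus the iterates stay in $F$, the set $I$ stays constant, and restarts cease.

*This is impossible in finite dimension.* Number the steps $0,1,2,\dots$ from the last restart, and put $H=A_{JJ}$. The directions $p_q$ and residuals $r_q$ satisfy

$$r_{q+1}=r_q-a_qHp_q,\qquad (r_{q+1},p_q)=0,\qquad Wr_q\in V_q:=\operatorname{span}(p_0,\dots,p_q).$$

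Assume that $p_0,\dots,p_q$ are pairwise $H$-orthogonal. The first two relations give $(r_{q+1},p_i)=(r_{i+1},p_i)=0$ for $i\le q$, so $r_{q+1}\perp V_q$. For $i<q$ we have $WHp_i=(Wr_i-Wr_{i+1})/a_i\in V_q$, and hence

$$(p_{q+1},Hp_i)=(r_{q+1},WHp_i)+\beta_q(p_q,Hp_i)=0.$$

For $i=q$ the left side vanishes by the choice of $\beta_q$. By induction we obtain infinitely many nonzero, pairwise $H$-orthogonal vectors, a contradiction. ∎

The same relations, valid between any two restarts, give $\beta_q=(r_{q+1},Wr_{q+1})/(r_q,Wr_q)$. So it does not matter which of the usual formulas for $\beta_q$ defines the algorithm.

## 2. Scaling Matrices for the Subproblems

For positive definite $A$ and $M$, let $\kappa(A,M)$ be the ratio of the largest to the smallest eigenvalue of $M^{-1}A$. Equivalently, it is the ratio of the extreme values of $(u,Au)/(u,Mu)$ over $u\neq0$. The convergence bound used in [5], taken from Daniel [1], is a factor $1-1/\kappa$ per step in the squared energy norm of the error.

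Suppose that $M=LL^T$ scales $A$, with $L$ lower triangular, and let $J$ be nonempty. Three positive definite scalings of $A_{JJ}$ are proposed in [5].

**Method 1:** $\bar M=M_{JJ}$.

**Method 2:** $\bar M=((M^{-1})_{JJ})^{-1}$.

**Method 3:** $\bar M=L_{JJ}L_{JJ}^T$.

Theorem 2 of [5] asserts, for each method, that

$$\kappa(A_{JJ},\bar M)\le\kappa(A,M). \tag{3}$$

This cannot be proved in that generality, as Section 3 shows. The following is the correct statement.

**Theorem 2.** *For positive definite $A$ and $M$, nonempty $J$, and any positive definite $\bar M$ of order $|J|$,*

$$\kappa(A_{JJ},\bar M)\le\kappa(A,M)\,\kappa(M_{JJ},\bar M),$$

*with equality when $A=M$. Consequently, for fixed $M$, $J$ and $\bar M$, inequality (3) holds for all positive definite $A$ if and only if $\bar M$ is a multiple of $M_{JJ}$. In particular, it holds for Method 1.*

**Proof:** Extend $v\ne0$ by zeros on $I$ to a vector $u$. Then

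$$\frac{(v,A_{JJ}v)}{(v,\bar Mv)}=\frac{(u,Au)}{(u,Mu)}\cdot\frac{(v,M_{JJ}v)}{(v,\bar Mv)}. \tag{4}$$

Bounding each factor above and below gives the inequality. When $A=M$, the first factor is identically 1. Finally, $\kappa(M_{JJ},\bar M)=1$ exactly when the two matrices are proportional. ∎

The same identity shows that part of the original assertion survives for the other methods.

**Corollary.** *For Method 2 or 3, let $m=\operatorname{rank}(M_{JJ}-\bar M)$. Then $m\le|I|$. No eigenvalue of $\bar M^{-1}A_{JJ}$ lies below the smallest eigenvalue of $M^{-1}A$, and at most $m$ lie above the largest.*

**Proof:** The matrix $D=M_{JJ}-\bar M$ equals $M_{JI}M_{II}^{-1}M_{JI}^T$ for Method 2 and $L_{JI}L_{JI}^T$ for Method 3. It is positive semidefinite of rank at most $|I|$. The last factor in (4) is therefore at least 1, which gives the lower bound.

That factor equals 1 on $\ker D$. If $m+1$ eigenvalues exceeded the largest eigenvalue of $M^{-1}A$, the span of their eigenvectors would contain a nonzero vector of $\ker D$, contradicting (4). ∎

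## 3. Earlier Proofs and a Counterexample

The simplest earlier proof of termination known to us is the classical one for Polyak's method [6], given in [5] and in Dostál's book [2, Chapter 5]. It has three finiteness arguments:

1. Conjugate gradients solve a fixed system in finitely many steps.
2. Each inner iteration ends, because every interruption shrinks the system.
3. There are finitely many outer iterations, because each inner iteration ends at the solution of one of finitely many systems, and descent prevents repetition.

The pattern of the last two arguments remains standard for active set methods; see, for example, [7, Section 3.1.4]. In [5], the first argument is quoted. Descent is obtained there from a quoted monotonicity theorem and a block expansion relating the error functions of the full and reduced systems.

In our proof, the choice of $F$ replaces both the second and third arguments. We do not show separately that inner iterations end, and we neither introduce nor count the solutions of subproblems. The descent observation is standard, and so is the fact that descent forbids a return to a face after its minimizer is reached. The closing induction is a condensed form of the conjugacy argument of Hestenes and Stiefel [3]. Some such argument is unavoidable, since Theorem 1 without bounds is their termination theorem. Extremal choices are a familiar device, but we do not know of an earlier proof of this theorem by a least face.

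Inequality (3) is approached in [5] through three lemmas, using eigenvalue interlacing, the Courant–Fischer theorem, and induction on deleted variables. Restricting a Rayleigh quotient, as in (4), is a standard device, and it avoids all three.

The closest work on Method 2 is that of Kružík and Horák [4, Section 5], who analyze it when $M=A$. They obtain the corresponding case of our corollary, and their examples already imply that (3) fails for that method. Schmelzer and Stoll [8, Section 5.2] remark that a factorized preconditioner does not restrict to the free variables. The following example refutes (3) for Methods 2 and 3 at once.

**Example.** For $t>0$, take $J=\{2,3\}$ and

$$L=\begin{pmatrix}1&0&0\\-t&1&0\\0&0&1\end{pmatrix},\quad
A=M=\begin{pmatrix}1&-t&0\\-t&1+t^2&0\\0&0&1\end{pmatrix},\quad
M^{-1}=\begin{pmatrix}1+t^2&t&0\\t&1&0\\0&0&1\end{pmatrix}.$$

Both methods make $\bar M$ the identity, while $A_{JJ}=\operatorname{diag}(1+t^2,1)$. Thus

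$$\kappa(A,M)=1,\qquad \kappa(A_{JJ},\bar M)=1+t^2,$$

and (3) fails by an arbitrarily large factor, even for M-matrices.

This subproblem does arise in the algorithm. With $c=0$, $d=\infty$, $b=(-1,1,1)^T$ and starting point $0$, the first outer iteration selects this $J$. The steepest descent step leaves $J$ unchanged and makes $r$ a nonzero multiple of $(-1,1)^T$. This is not an eigenvector of $A_{JJ}$, so the first scaled step does not solve the subproblem. The convergence bound with $\kappa=1$ would require it to.

Two steps of the argument in [5] are responsible. Lemma 1 there treats the matrix of Method 2 as a principal submatrix of $M$, whereas it is a Schur complement. Lemma 2 imposes $(L^Ty)_k=0$ on vectors extended by $y_k=0$, and this is an additional restriction: in the example, $y_1=0$ gives $(L^Ty)_1=-ty_2$.

## 4. Discussion and Conclusions

Finite termination has been proved at the full strength of [5], for the unscaled and scaled algorithms together, including degenerate problems and infinite bounds. The classical proof was already brief. The saving is that one face and one uninterrupted conjugate gradient sequence now carry the finiteness argument. As in the theorem of [5], residual tests are exact and scalings are positive definite and fixed between restarts. Inexact inner solves and the nonlinear SSOR scaling are not covered.

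The comparison of convergence bounds holds for Method 1 by the identity (4). For Methods 2 and 3 it needs the extra factor $\kappa(M_{JJ},\bar M)$, which cannot be reduced. This correction does not affect termination, since Theorem 1 applies to all three methods.
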